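\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Approximability of Integral Sum-Based Hierarchical Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Sum-Based Hierarchical Smoothing}, each vertex of a directed acyclic graph has a target value, and we seek the nearest assignment in which every vertex is at least the sum of its children. Benabbas, Lee, Oren and Ye, who introduced the problem, showed that requiring integer values makes it at least as hard as Set Cover. We ask how well the integral problem can in fact be approximated.

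For the $\ell_1$-norm we give an $O(\log^2 n/\log\log n)$-approximation in quasi-polynomial time, although the linear relaxation has integrality gap $\Omega(n)$. A reduction from Directed Steiner Tree shows that this ratio is optimal, under the assumptions known to make it optimal for that problem. The algorithm works for every fixed $\ell_p$-norm with $1\le p<\infty$. For all these norms we also give an $O(n^\epsilon)$-approximation in polynomial time, as part of a tradeoff between time and ratio whose exponents are optimal under the Satisfiability Hypothesis.
\end{abstract}

\section{Introduction}
The numbers attached to a taxonomy are often counts. Suppose that a catalogue reports how many recordings belong to each category, and that the subcategories of any one category are disjoint. Then the count of a category must be at least the total count of its subcategories. Estimated counts need not obey this rule, so we would like to replace them by nearby integers that do. The taxonomy is usually not a tree: \emph{jazz guitar} may sit below both \emph{jazz} and \emph{guitar}.

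This is the integral version of the \emph{Sum-Based Hierarchical Smoothing} problem (SBHSP) of Benabbas, Lee, Oren and Ye~\cite{bloy}. The input is a directed acyclic graph (DAG) on $n$ vertices, with edges from children to parents, and a vector $a$ of non-negative integer targets. The output is a non-negative integer vector $x$ in which each vertex is at least the sum of its children. Its cost is $\|x-a\|_p$.

For $p=1$ on trees, the algorithm of~\cite{bloy} finds an integral optimum. On DAGs the same paper proves hardness of approximation within $\Omega((\log n)^{1/p})$, and gives no approximation algorithm for the integral problem. Is the true ratio logarithmic, polynomial, or something in between?

\paragraph{Contributions:} Our main result is the following upper bound.

\begin{thm}\label{thm:upper}
Fix $1\le p<\infty$. Integral SBHSP on DAGs has deterministic approximation algorithms with
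\begin{enumerate}
\item[(a)] ratio $O(\log^2 n/\log\log n)$ and running time $n^{O(\log^4 n)}$;
\item[(b)] ratio $n^{1/d}\log^{O(1)}n$ and running time $n^{O(d)}$, for every integer $1\le d\le\log n$.
\end{enumerate}
\end{thm}

We complement it with a reduction from Directed Steiner Tree (DST). The assumptions (H1)--(H3) are those of the known lower bounds for DST, and are stated in Section~\ref{sec:previous}.

\begin{thm}\label{thm:lower}
Fix $1\le p<\infty$. Integral SBHSP on DAGs has
\begin{enumerate}
\item[(a)] no quasi-polynomial-time algorithm with ratio $(\log n)^{(2-\epsilon)/p}$ for fixed $\epsilon>0$ under (H1), and none with ratio $o((\log^2n/\log\log n)^{1/p})$ under (H2);
\item[(b)] no deterministic algorithm with ratio $2^{\log^\gamma n}$ and running time $n^{O(\log^\delta n)}$ under (H3), for fixed $\gamma>0$ and $\delta\ge0$ with $\gamma+\delta<1$.
\end{enumerate}
\end{thm}

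Under (H2), the quasi-polynomial threshold for the $\ell_1$-norm is therefore $\Theta(\log^2n/\log\log n)$. Taking $d=\lceil2\log^{1-\gamma}n\rceil$ shows that the boundary $\gamma+\delta=1$ is attained for every $p$. For DAGs of constant depth we obtain ratio $O(\log n)$ in polynomial time (Remark~\ref{rem:depth}), so there the $\ell_1$ lower bound of~\cite{bloy} is tight.

The algorithm keeps a window of values around each target, and builds a tentative assignment inside the windows. It then tries to repair the violated constraints by local search. If the search gets stuck, its final state puts weights on the endpoints of the windows, in such a way that the optimum lies beyond a noticeable share of them. We move these endpoints outwards and try again. The total movement can be charged to the optimum.

\paragraph{Organization:} Section~\ref{sec:previous} reviews earlier work and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:approach} reduces the problem to an oracle that handles one vertex with surplus at a time. Section~\ref{sec:algorithm} builds this oracle and proves Theorem~\ref{thm:upper}(a). Open problems appear in Section~\ref{sec:conclusion}. Appendix~\ref{sec:fast} proves Theorem~\ref{thm:upper}(b), and Appendix~\ref{sec:hardness} proves Theorem~\ref{thm:lower}.

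\section{Previous Work}\label{sec:previous}
The closest work is~\cite{bloy}. Besides the results above, it solves the $\ell_\infty$ case on DAGs and observes that the fractional problem is a convex program. Our \emph{pushes} generalize its push-paths. Chatterjee and Lafferty~\cite{cl} and Wang~\cite{wang} study statistical estimation under the same constraints on trees. We know of no earlier guarantee for the integral problem on general DAGs with $p<\infty$, beyond the ratio $O(n^{1/p})$ that comes from rounding down a fractional optimum.

In DST we seek a cheapest subgraph of a digraph in which a given root reaches all given terminals. It has an $O(n^\epsilon)$-approximation in polynomial time~\cite{charikar} and an $O(\log^2n/\log\log n)$-approximation in quasi-polynomial time~\cite{gll,gn}. We use three lower bounds for DST on $n$ vertices.
\begin{enumerate}
\item[(H1)] If $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{\operatorname{polylog}n})$, no quasi-polynomial-time algorithm has ratio $\log^{2-\epsilon}n$ (Halperin and Krauthgamer~\cite{hk}).
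\item[(H2)] If the Projection Games Conjecture holds and $\mathrm{NP}\not\subseteq\bigcap_{0<\epsilon<1}\mathrm{ZPTIME}(2^{n^\epsilon})$, none has ratio $o(\log^2n/\log\log n)$ (Grandoni, Laekhanukit and Li~\cite{gll}). This bound is usually quoted in terms of the number of terminals; the hard instances have size polynomial in that number.
\item[(H3)] The Satisfiability Hypothesis says that CNF formulas of length $m$ cannot be decided in deterministic time $2^{O(m^{1-\epsilon})}$ for any fixed $\epsilon>0$. It excludes ratio $2^{\log^\gamma n}$ in deterministic time $n^{O(\log^\delta n)}$ whenever $\gamma>0$, $\delta\ge0$ and $\gamma+\delta<1$ (Belgi and Nutov~\cite[Theorem 2]{bn}; see also~\cite{apv} and the concurrent work listed in~\cite{bn}).
\end{enumerate}

Our upper bounds do not use a DST algorithm, but they borrow several ideas. The recursion in Section~\ref{sec:algorithm} follows the recursive greedy method of Chekuri and P\'al~\cite{cp} and of Ghuge and Nagarajan~\cite{gn}, with marginal $\ell_p$ costs as in load balancing~\cite{aag}. Bamas, Li and Rohwedder~\cite{blr} showed how to add packing constraints to dynamic programs. We adopt their viewpoint, and Appendix~\ref{sec:fast} is a deterministic variant of their rounding for convex costs. Exponential weights on covering constraints are standard~\cite{young}, as is working with residual demands~\cite{cflp}. The charging of window growth to the optimum resembles the covering analysis of~\cite{ky}. The main new step is the reduction in Section~\ref{sec:approach}.

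\section{Preliminaries}\label{sec:prelim}
Number the vertices $1,\dots,n$ so that children precede parents, and let $C(v)$ be the set of children of $v$. A vector $x$ is \emph{valid} if $x_v\ge\sum_{u\in C(v)}x_u$ for all $v$. The sum is empty at a leaf, so valid vectors are non-negative. Fix an optimal valid integer vector $x^*$ and let $\OPT=\|x^*-a\|_p$.

Throughout, $p$ is fixed, constants may depend on it, and $\log$ has base 2. Running times omit a factor polynomial in the input length. For integer $p$ we compute only with rationals of polynomial length. For other $p$ we assume exact real arithmetic, including powers.

\begin{obs}\label{obs:small}
We may assume that $1\le\OPT\le n$ and that $B=\lceil\OPT\rceil$ is known.
\end{obs}
\begin{proof}
If $a$ is valid we return it. Otherwise $\OPT\ge1$. Solve the fractional problem to additive error 1 by the ellipsoid method, and round every coordinate down. The result is valid and costs at most $\OPT+1+n$, which is at most $3\,\OPT$ if $\OPT>n$. In addition, run the algorithm below for each $B\in\{1,\dots,n\}$, abandoning runs that exceed their time bound. Return the best valid vector found.
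\end{proof}

Let $z$ be an integer vector, not necessarily valid. The \emph{surplus} and the \emph{deficit} of $v$ are
\[
\sigma_v=\Big(z_v-\sum_{u\in C(v)}z_u\Big)^+,\qquad b_v=\Big(\sum_{u\in C(v)}z_u-z_v\Big)^+,
\]
where $t^+=\max(t,0)$. Let $S=\{v:\sigma_v>0\}$ and $D=\{v:b_v>0\}$. A \emph{push from} $s\in S$ is a pair $(g,h)$ of non-negative integer vectors such that $h\le b$ and
\begin{equation}\label{eq:push}
g_v+h_v\le\sigma_s[v=s]+\sum_{u\in C(v)}g_u\qquad\text{for all }v.
\end{equation}
Here $[\cdot]$ is the indicator of a condition. The push lowers each $v$ by $g_v$ and pays off $h_v$ units of its deficit, using no surplus except that of $s$. We call it \emph{small} if $\|g\|_1\le5n^2$. Summing~\eqref{eq:push} over $s$ gives the following.

\begin{obs}\label{obs:sum}
If $(g^s,h^s)$ is a push from $s$ for each $s\in S$, and $\sum_sh^s\ge b$, then $z-\sum_sg^s$ is valid.
\end{obs}

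Given a probability distribution $\pi$ on $D$ and a non-negative integer vector $f$, define the \emph{value} and the \emph{marginal cost} of a push by
\[
\val(h)=\sum_{v\in D}\pi_v\frac{h_v}{b_v},\qquad\Delta(g)=\|f+g\|_p^p-\|f\|_p^p.
\]
An \emph{$(\alpha,\beta)$-oracle} receives $z,s,\pi,f$ and a number $\theta>0$. It returns a push $(g,h)$ from $s$ such that, for every small push $(\bar g,\bar h)$ from $s$,
\begin{equation}\label{eq:oracle}
\val(h)-\theta\Delta(g)\ \ge\ \frac{\val(\bar h)}{\alpha}-\beta\theta\sum_v\bar g_v(f_v+\alpha\bar g_v)^{p-1}.
\end{equation}
For $p=1$ this reads $\val(h)-\theta\|g\|_1\ge\val(\bar h)/\alpha-\beta\theta\|\bar g\|_1$.

\section{The Algorithmic Approach}\label{sec:approach}
A first idea is to round the fractional optimum more carefully. This cannot work. Take layers $0,\dots,k$ of two vertices each, join consecutive layers completely, and give layer $i$ the target $2^i$. Add $k$ common parents of layer $k$, each with target $2^{k+1}-1$. Scaling the layers by $1-2^{-k-1}$ gives a valid vector of $\ell_1$ cost below 2. An integral solution must either raise all $k$ top vertices or lower a vertex in every layer, so it costs at least $k=\Omega(n)$.

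A second idea is to cover the deficits greedily by pushes, as one covers terminals by trees. The obstacle is that surplus is limited. An early push may spend the surplus of a vertex on which the remaining deficits depend. We therefore allow pushes to be exchanged, and we change $z$ when no exchange helps. Set
\[
L=\lceil\log3n\rceil,\qquad\Lambda=4\alpha L,\qquad K=5B,\qquad R=2^{p+1}\alpha\beta LK,\qquad\theta=2L/R^p.
\]

\paragraph{Algorithm 1.} Start with $\lambda=\nu=0\in\mathbb R^n$, and repeat the following \emph{round}.
\begin{enumerate}
\item For $v=1,\dots,n$, let $z_v$ be the point of the window $\big[a_v-\lfloor\lambda_v^{1/p}\rfloor,\ a_v+\lfloor\nu_v^{1/p}\rfloor\big]$ nearest to $\sum_{u\in C(v)}z_u$.
\item Run \textsc{Repair}$(z)$. If it succeeds, output its vector and stop.
\item Otherwise it returns weights $\pi$ on $D$ and $\mu$ on $S$. Add $\pi/\Lambda$ to $\nu$, and add $\mu/\Lambda$ to $\lambda$.
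\end{enumerate}

\paragraph{Procedure \textsc{Repair}$(z)$.} Keep a push $(g^s,h^s)$ for each $s\in S$ and a vector $f$, all initially zero. Repeat the following steps.
\begin{enumerate}
\item For $v\in D$ let $H_v=\sum_sh^s_v$ and $\omega_v=(1+1/b_v)^{-H_v}$. Let $\Phi=\sum_{v\in D}\omega_v$. If $\Phi\le1/3$, \emph{succeed} and return $z-\sum_sg^s$.
\item Let $\pi=\omega/\Phi$ and call the oracle for every $s\in S$. If for some $s$ the answer $(g,h)$ satisfies
\begin{equation}\label{eq:swap}
\val(h)-\theta\Delta(g)>4\val(h^s),
\end{equation}
perform one \emph{exchange}: replace $(g^s,h^s)$ by $(g,h)$, and add $g$ to $f$.
\item If there is no such $s$, \emph{fail} and return $\pi$ and $\mu$, where $\mu_s=4\alpha\val(h^s)$.
\end{enumerate}

\begin{thm}\label{thm:reduction}
Given an $(\alpha,\beta)$-oracle with $1\le\alpha,\beta\le n^{O(1)}$, Algorithm 1 makes polynomially many steps and oracle calls. It outputs a valid integer vector of cost $O(\alpha\beta\log n)\cdot\OPT$.
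\end{thm}

The proof has three parts. We first split the optimum into pushes. We then compare these with the pushes held by \textsc{Repair}, and finally bound the growth of the windows. For the current $z$, let
\[
S^*=\{s\in S:x^*_s<z_s\},\qquad D^*=\{v\in D:x^*_v>z_v\},\qquad\bar g=(z-x^*)^+.
\]
A vertex of $S$ sits at the bottom of its window, and a vertex of $D$ sits at the top. Hence $x^*$ lies outside the window at every vertex of $S^*\cup D^*$.

\begin{lemma}\label{lem:split}
Let $\bar h_v=b_v[v\notin D^*]$. There are pushes $(\bar g^s,\bar h^s)$ from the vertices $s\in S^*$ whose sum is $(\bar g,\bar h)$.
\end{lemma}
\begin{proof}
Since $x^*$ is valid, $z_v-x^*_v+b_v\le\sigma_v+\sum_{u\in C(v)}\bar g_u$. We claim that
\begin{equation}\label{eq:total}
\bar g_v+\bar h_v\le\sigma_v[v\in S^*]+\sum_{u\in C(v)}\bar g_u.
\end{equation}
If $x^*_v<z_v$, or if $x^*_v=z_v$ and $v\in D$, the two inequalities coincide. In all other cases the left side of~\eqref{eq:total} is zero.

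Now construct the pushes for $v=1,\dots,n$ in turn. The right sides of~\eqref{eq:push} at $v$, summed over $s\in S^*$, equal the right side of~\eqref{eq:total}. So the integers $\bar g_v$ and $\bar h_v$ can be divided among the pushes without violating~\eqref{eq:push}.
\end{proof}

\begin{lemma}\label{lem:repair}
\textsc{Repair} makes at most $nR$ exchanges. If it succeeds, its output $x$ is valid and $\|x-z\|_p\le R$. If it fails, then $\mu(S)\le\Lambda$. If it fails and $\|\bar g\|_p\le K$, then moreover
\begin{equation}\label{eq:cert}
\pi(D^*)+\mu(S^*)\ge\tfrac12.
\end{equation}
\end{lemma}
\begin{proof}
For integers $0\le j\le k$ with $k\ge1$ we have
\[
(1+1/k)^j\le e^{j/k}\le1+\frac{2j}k,\qquad(1+1/k)^{-j}\le\frac1{1+j/k}\le1-\frac j{2k}.
\]
By~\eqref{eq:swap}, an exchange therefore multiplies $\Phi$ by at most
\[
1+2\val(h^s)-\tfrac12\val(h)<1-\tfrac12\theta\Delta(g).
\]
Initially $\Phi\le n$, and before each exchange $\Phi>1/3$. So the numbers $\theta\Delta(g)$, over all exchanges but the last, sum to at most $2\ln3n$. For the last one, $\theta\Delta(g)<\val(h)\le1$. The marginal costs telescope, which gives $\theta\|f\|_p^p\le2\ln3n+1\le2L$. That is, $\|f\|_p\le R$. Each exchange has $h\ne0$, and hence $g\ne0$ by~\eqref{eq:push}. So there are at most $\|f\|_1\le nR$ exchanges.

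On success, $\omega_v\le1/3<(1+1/b_v)^{-b_v}$ for each $v\in D$, so $H_v\ge b_v$. The output is valid by Observation~\ref{obs:sum}, and $0\le z-x\le f$.

Suppose that the procedure fails. Since $(1+1/b_v)^{b_v}\ge2$ and $\Phi>1/3$, we have $H_v/b_v\le\log(1/\omega_v)\le\log(3/\pi_v)$. The entropy of $\pi$ is at most $\log n$, so
\[
\mu(S)=4\alpha\sum_{v\in D}\pi_v\frac{H_v}{b_v}\le4\alpha\log3n\le\Lambda.
\]
If $\|\bar g\|_p\le K\le5n$, the pushes of Lemma~\ref{lem:split} are small. No oracle answer satisfies~\eqref{eq:swap}, so~\eqref{eq:oracle} gives
\[
\val(\bar h^s)\le\mu_s+\alpha\beta\theta\sum_v\bar g^s_v(f_v+\alpha\bar g_v)^{p-1}\qquad(s\in S^*).
\]
Sum over $S^*$ and apply H\"older's inequality, using $\|f+\alpha\bar g\|_p\le R+\alpha K\le2R$. We obtain
\[
1-\pi(D^*)=\val(\bar h)\le\mu(S^*)+\alpha\beta\theta K(2R)^{p-1}=\mu(S^*)+\tfrac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
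Call an increase of $\nu_v$ \emph{useful} if $v\in D^*$ in that round, and an increase of $\lambda_v$ useful if $v\in S^*$. The first kind requires $x^*_v>a_v$ and the second requires $x^*_v<a_v$, so each vertex sees at most one kind. Just before a useful increase, $x^*_v$ is outside the window, so the variable being increased is below $|x^*_v-a_v|^p$. By Lemma~\ref{lem:repair}, each increase is at most 1. The useful increases at $v$ thus total at most $2|x^*_v-a_v|^p$, and all useful increases total at most $2B^p$.

Suppose that the first $t\ge0$ rounds fail, and that $\|\bar g\|_p\le K$ in each of them. By~\eqref{eq:cert}, each contributes useful increases of at least $1/(2\Lambda)$. Hence, after these rounds,
\[
t\le4\Lambda B^p,\qquad\sum_v\nu_v=t/\Lambda\le4B^p,\qquad\sum_v\lambda_v\le t\le4\Lambda B^p.
\]
In the next round, $\|\bar g\|_p\le\|(z-a)^+\|_p+\OPT\le4^{1/p}B+B\le K$. By induction these bounds hold throughout, and some round among the first $4\Lambda B^p+1$ succeeds. Its output costs at most
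\[
\|z-a\|_p+R\le(4\Lambda+4)^{1/p}B+R=O(\alpha\beta\log n)\cdot\OPT.\qedhere
\]
\end{proof}

Note that the two ends of the windows play different roles. The lower ends may absorb $\Lambda$ times as much growth as the upper ends, but only the upper ends enter the bound on $\bar g$. This is why the two losses of order $\alpha\log n$ are added and not multiplied.

\section{The Algorithm}\label{sec:algorithm}
It remains to supply the oracle. Theorem~\ref{thm:upper}(a) follows from Theorem~\ref{thm:reduction} and the next statement.

\begin{thm}\label{thm:oracle}
There is an $(O(\log n/\log\log n),\,6p)$-oracle with running time $n^{O(\log^4n)}$.
\end{thm}

A push can branch and merge again in the DAG. We first unfold it into a binary tree, and then search for that tree recursively.

\paragraph{Derivations.} Let $\sigma=\min(\sigma_s,5n^2)$. We use \emph{states} $\langle i\rangle$ for $0\le i\le\sigma$ and $(u,j)$ for $1\le u\le j\le n$. The state $\langle i\rangle$ stands for $i$ unspent units of surplus. The state $(u,j)$ stands for one unit of decrease at $u$ that is still available to the parents $v>j$. A \emph{rule} consumes one state and produces at most two. It may also add 1 to a coordinate of the vector $y=(g,h)$:
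\[
\begin{array}{llll}
\text{(i)}&\text{any state}\to\text{nothing}&&\\
\text{(ii)}&\langle i\rangle\to\langle i-1\rangle,\ (s,s)&\text{adds 1 to }g_s&\text{for }i\ge1,\\
\text{(iii)}&(u,j)\to(u,v),\ (v,v)&\text{adds 1 to }g_v&\text{for }u\in C(v),\ v>j,\\
\text{(iv)}&(u,j)\to(u,v)&\text{adds 1 to }h_v&\text{for }u\in C(v),\ v>j,\ v\in D.
\end{array}
\]
The \emph{boundary} $\partial F$ of a multiset $F$ of rules records, for each state, the number of times it is consumed minus the number of times it is produced. Let $\tau_0$ be the unit vector of the state $\langle\sigma\rangle$. A \emph{derivation} is a rooted tree of rules in which the root consumes $\langle\sigma\rangle$, and each produced state is consumed by its own node directly below. Put $N=16n^3$.

\begin{lemma}\label{lem:rules}
The vector of any multiset of rules with boundary $\tau_0$ satisfies~\eqref{eq:push}. Every small push from $s$ is the vector of a derivation with at most $N$ nodes.
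\end{lemma}
\begin{proof}
Suppose that the boundary is $\tau_0$. Each state $\langle i\rangle$ is consumed at most once, so rule (ii) occurs at most $\sigma$ times. For fixed $u$, the state $(u,u)$ is produced $g_u$ times. The moves $(u,j)\to(u,v)$ then form an acyclic flow of value $g_u$, so each $(u,v)$ is produced at most $g_u$ times. Every rule of kind (iii) or (iv) that adds to $g_v+h_v$ produces a state $(u,v)$ with $u\in C(v)$. This proves~\eqref{eq:push}.

Conversely, given a small push, create $g_v$ \emph{units} and $h_v$ \emph{payments} at each $v$. By~\eqref{eq:push}, the objects at $v$ can be assigned injectively to the units at the children of $v$ and, if $v=s$, to the surplus. Each unit receives at most one object from each parent. Generate these objects by rules (iii) and (iv), in increasing order of the parent, and finish with rule (i). Treat the surplus in the same way with rules (ii) and (i). Since $\|h\|_1\le n\|g\|_1$, the tree has $2\|g\|_1+\|h\|_1+1\le N$ nodes.
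\end{proof}

For the analysis, fix a small push $Y=(\bar g,\bar h)$ and such a derivation of it. A \emph{piece} is a connected set of nodes of the derivation. Its \emph{holes} are the tree edges that leave it downwards. We use the same letter for a multiset of rules and for its vector.

Let $q=\max(2,\lceil\log n\rceil)$ and $d=\lceil\log_qN\rceil=O(\log n/\log\log n)$. A piece with at most $q^i$ nodes, $i\ge1$, splits into at most $2q$ pieces with at most $q^{i-1}$ nodes each. To see this, let $t=\lceil q^{i-1}/2\rceil$ and repeatedly detach a minimal full subtree with at least $t$ nodes. Each such subtree has at most $2t-1$ nodes, and together with the remainder there are at most $\lceil q^i/t\rceil\le2q$ pieces.

Starting from the whole derivation at \emph{level} $d$, this defines pieces of levels $d,\dots,0$. Those of level 0 are single rules. Each split adds fewer than $2q$ holes to a piece, so all these pieces satisfy $\|\partial F\|_1\le2qd+1$.

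\paragraph{The search.} For a parameter $\xi\ge1$ define
\[
\ell(y)=-\sum_{v\in D}\pi_v\frac{h_v}{\xi b_v},\qquad Q(y)=\sum_{v\in D}\pi_v\Big(\frac{h_v}{\xi b_v}\Big)^2.
\]
Since $\min(1,t)\ge t-t^2$ and $\bar h\le b$, we have
\begin{equation}\label{eq:quad}
\val(\min(h,b))\ge-\ell(y)-Q(y),\qquad\ell(Y)=-\frac{\val(\bar h)}\xi,\qquad Q(Y)\le\frac{\val(\bar h)}{\xi^2}.
\end{equation}
Put $P=\max(p,2)$, $M=6Pd$ and $\xi=24M$. Let $c(y)=\theta\|g\|_p^p+Q(y)$, and define
\[
J_i(X,y)=\ell(y)+(2-i/d)\big(c(X+y)-c(X)\big).
\]

\paragraph{Procedure \textsc{Search}$(i,\tau,X)$.} Among the following candidates $y$, all of boundary $\tau$, return one that minimizes $J_i(X,y)$. Fail if there is none.
\begin{enumerate}
\item If $i=0$, the candidates are the single rules with boundary $\tau$.
\item If $i>0$, try every sequence $\tau_1,\dots,\tau_k$ of $k\le2q$ integer vectors with sum $\tau$ and with $\|\tau_m\|_1\le2qd+1$. For $m=1,\dots,k$ compute
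\[
y^m=\textsc{Search}(i-1,\ \tau_m,\ X+y^1+\dots+y^{m-1}).
\]
If no call fails, $y^1+\dots+y^k$ is a candidate.
\end{enumerate}

Write $c(y)=\sum_jc_j(y_j)$, where each $c_j$ is a non-negative multiple of $t^p$ or $t^2$. For the analysis only, define
\[
\price_j(X)=6\,c_j'\big(\max(X_j,MY_j)\big).
\]

\begin{lemma}\label{lem:search}
For every piece $F$ of level $i$ and every $X\ge0$, \textsc{Search}$(i,\partial F,X)$ returns some $y$ with
\[
J_i(X,y)\le\ell(F)+\langle\price(X),F\rangle.
\]
\end{lemma}
\begin{proof}
Prices are non-decreasing in $X$. If $Y_j>0$ and $t\ge MY_j$, then $6Y_jc_j''(t)\le6Y_jPc_j'(t)/t\le c_j'(t)/d$. Below $MY_j$ the price is constant. Integrating, we get for all $X'\ge X$
\begin{equation}\label{eq:drift}
\langle\price(X')-\price(X),Y\rangle\le\frac{c(X')-c(X)}d.
\end{equation}

We use induction on $i$. If $i=0$, then $F$ is itself a candidate. Its vector is either zero, in which case there is nothing to prove, or the unit vector of a coordinate $j$ with $Y_j\ge1$. In the second case $X_j+1\le(1+1/M)\max(X_j,MY_j)$ and $(1+1/M)^{P-1}\le3$. Hence
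\[
2\big(c_j(X_j+1)-c_j(X_j)\big)\le2c_j'(X_j+1)\le\price_j(X),
\]
as required.

If $i>0$, let $F$ split into $F_1,\dots,F_k$. Consider the candidate $y$ obtained from $\tau_m=\partial F_m$. Add the $k$ inductive bounds, and bound every price in them by its value at $X+y$. The left sides telescope. Since $F\le Y$, inequality~\eqref{eq:drift} gives
\[
J_{i-1}(X,y)\le\ell(F)+\langle\price(X+y),F\rangle\le\ell(F)+\langle\price(X),F\rangle+\frac{c(X+y)-c(X)}d.
\]
Moving the last term to the left turns $J_{i-1}$ into $J_i$. The candidate that is returned is at least as good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $X=(f,0)$ and $y=(g,h)=\textsc{Search}(d,\tau_0,X)$. Return $(g,\min(h,b))$, which is a push by Lemma~\ref{lem:rules}. It does not depend on $Y$. By~\eqref{eq:quad} and Lemma~\ref{lem:search},
\begin{align*}
\val(\min(h,b))-\theta\Delta(g)&\ge-J_d(X,y)\\
&\ge-\ell(Y)-12M\,Q(Y)-6p\theta\sum_v\bar g_v\max(f_v,M\bar g_v)^{p-1}\\
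&\ge\frac{\val(\bar h)}{48M}-6p\theta\sum_v\bar g_v(f_v+M\bar g_v)^{p-1}.
\end{align*}
This implies~\eqref{eq:oracle} with $\alpha=48M=O(d)$ and $\beta=6p$.

There are $O(n^2)$ states, so each call tries $n^{O(q^2d)}$ sequences. The recursion has depth $d$, and the running time is $n^{O(q^2d^2)}\le n^{O(\log^4n)}$.
\end{proof}

\begin{remark}\label{rem:depth}
If every path of the DAG has at most $k$ vertices, no boundaries need to be guessed. Take $d=k+1$, and let the level of $v$ be the number of vertices on a longest path starting at $v$. A call at a vertex $v$ of level $i$ returns the best of three candidates under $J_i$: nothing, a payment at $v$ (if $v\in D$), or a unit at $v$ followed by one call at each parent in turn. The oracle makes $\sigma$ successive calls at $s$. The proof of Lemma~\ref{lem:search} applies, since its inductive step does not depend on the number of subpieces, and since $J_i$ is non-increasing in $i$. This gives $\alpha=O(k)$, and hence ratio $O(k\log n)$ in time $n^{O(k)}$.
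\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
Under the stated assumptions, integral smoothing in the $\ell_1$-norm has the same quasi-polynomial threshold as Directed Steiner Tree. In every fixed $\ell_p$-norm with $p<\infty$, it also has the same tradeoff exponents.

For $p>1$ we have not determined the exact polylogarithmic ratio. It lies between $(\log^2n/\log\log n)^{1/p}$ and $\log^2n/\log\log n$, up to constants. Our algorithm adds up its pushes, and reaching the lower bound seems to require letting pushes share their decreases. It would also be interesting to treat vertex weights written in binary, for which Observation~\ref{obs:small} no longer makes the deviations polynomially bounded.

\begin{thebibliography}{BLOY11}
\bibitem[AAG+95]{aag} B.~Awerbuch, Y.~Azar, E.~Grove, M.-Y.~Kao, P.~Krishnan, and J.~Vitter. Load balancing in the $L_p$ norm. In \emph{FOCS}, 1995.
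\bibitem[APV26]{apv} Y.~Azar, D.~Panigrahi, and O.~Vardi. Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.
\bibitem[BLOY11]{bloy} S.~Benabbas, H.~C.~Lee, J.~Oren, and Y.~Ye. Efficient sum-based hierarchical smoothing under $\ell_1$-norm. arXiv:1108.1751, 2011.
\bibitem[BLR25]{blr} E.~Bamas, S.~Li, and L.~Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.
\bibitem[BN26]{bn} A.~Belgi and Z.~Nutov. Superpolylogarithmic hardness and approximation algorithms for Directed Steiner Tree and Node-Weighted Group Steiner Tree. arXiv:2612.31515, 2026.
\bibitem[CCC+99]{charikar} M.~Charikar, C.~Chekuri, T.~Cheung, Z.~Dai, A.~Goel, S.~Guha, and M.~Li. Approximation algorithms for directed Steiner problems. \emph{J. Algorithms}, 33:73--91, 1999.
\bibitem[CFLP00]{cflp} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
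\bibitem[CL16]{cl} S.~Chatterjee and J.~Lafferty. Denoising flows on trees. arXiv:1602.08048, 2016.
\bibitem[CP05]{cp} C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{FOCS}, 2005.
\bibitem[GLL19]{gll} F.~Grandoni, B.~Laekhanukit, and S.~Li. $O(\log^2k/\log\log k)$-approximation algorithm for Directed Steiner Tree: a tight quasi-polynomial-time algorithm. In \emph{STOC}, 2019. arXiv:1811.03020.
\bibitem[GN18]{gn} R.~Ghuge and V.~Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. arXiv:1812.01768, 2018.
\bibitem[HK03]{hk} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{STOC}, pages 585--594, 2003.
\bibitem[KY13]{ky} C.~Koufogiannakis and N.~E.~Young. Greedy $\Delta$-approximation algorithm for covering with arbitrary constraints and submodular cost. \emph{Algorithmica}, 66, 2013.
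\bibitem[Wan26]{wang} S.~Wang. The minimax rate of denoising flows on trees. arXiv:2609.14091, 2026.
\bibitem[You95]{young} N.~E.~Young. Randomized rounding without solving the linear program. In \emph{SODA}, 1995.
\end{thebibliography}

\appendix
\section{Trading the Ratio for Running Time}\label{sec:fast}
We now replace the enumeration in \textsc{Search} by dynamic programming. Solutions for different pieces are then computed separately and may overlap heavily. To control the overlap we compute, for each piece, a distribution of solutions whose mean is cheap.

\begin{thm}\label{thm:fast}
Let $1\le d=O(\log n)$ and $q=\lceil N^{1/d}\rceil$. There is an $(\alpha,\beta)$-oracle with $\alpha,\beta=(qd)^{O(1)}$ and running time $n^{O(d)}$.
\end{thm}

Theorem~\ref{thm:upper}(b) follows from Theorems~\ref{thm:reduction} and~\ref{thm:fast}, after multiplying $d$ by a large constant.

Call a piece \emph{thin} if it is a single rule or has at most one hole. Its \emph{type} lists the state consumed at its top and the states at its holes. There are $n^{O(1)}$ types, and the type determines the boundary.

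A thin piece with more than one and at most $q^i$ nodes splits into at most $r=18q$ thin pieces with at most $q^{i-1}$ nodes each. Indeed, split it into at most $2q$ pieces as before. Mark their top nodes, and the node above the original hole if there is one. Close the marked set under lowest common ancestors, so that at most $4q+2$ nodes are marked. Take the marked nodes and the remaining components as the new pieces. At most two components hang from each marked node. No component has two holes, since it would then contain the lowest common ancestor of two marked nodes.

In the next two lemmas, $c$ is any sum of terms $\gamma_jy_j^{p_j}$ with $\gamma_j\ge0$ and $p_0\le p_j\le P$, for a constant $p_0>1$. Put $\eta=1/(4rd)$, so that $(1+2\eta)^r\le1+1/d$, and put $\kappa=P2^P$. For $u,v\ge0$ and $1\le\rho\le P$,
\begin{equation}\label{eq:kappa}
(u+v)^\rho-u^\rho\le\rho(u+v)^{\rho-1}v\le\kappa(u^{\rho-1}v+v^\rho).
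\end{equation}

\begin{lemma}\label{lem:add}
There is $\Gamma=(qd)^{O(1)}$ such that, for every vector $u\ge0$ and every finitely supported random vector $y\ge0$,
\[
\E\,c(u+y)\le(1+2\eta)\big(c(u)+\E\,c(y)+\Gamma c(\E y)\big).
\]
\end{lemma}
\begin{proof}
Consider one coordinate, with exponent $\rho$. Let $\delta=\eta/(2P)$ and $Z=(2/\delta)^P$. If $\min(u,y)\le\delta\max(u,y)$, then $(u+y)^\rho\le(1+\eta)(u^\rho+y^\rho)$. Otherwise $u+y\le(2/\delta)\min(u,y)$, so $(u+y)^\rho\le Zu^{\rho-1}y$. With $m=\E y$ we get
\[
\E(u+y)^\rho\le(1+\eta)(u^\rho+\E y^\rho)+Zu^{\rho-1}m.
\]
The last term is at most $\eta u^\rho$ if $m\le\eta u/Z$, and at most $Z(Z/\eta)^{P-1}m^\rho$ otherwise.
\end{proof}

\begin{lemma}\label{lem:fast}
There is $A=(qd)^{O(1)}$, $A\ge1$, with the following property. Given a linear function $w$, we can find in time $n^{O(d)}$ a multiset $y$ of rules with boundary $\tau_0$ such that
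\[
w(y)+c(y)\le w(Y)+A\,c(Y)
\]
for every derivation $Y$ with at most $N$ nodes.
\end{lemma}
\begin{proof}
Let $\epsilon_0=6$ and $\epsilon_i=(\epsilon_{i-1}-1/d)/(1+1/d)$. Then $\epsilon_i+1=7(1+1/d)^{-i}$, so $1\le\epsilon_i\le6$ for $i\le d$. Let $W=12\kappa\Gamma$, and choose an integer $T=(qd)^{O(1)}$ with $WT^{1-p_0}\le1/d$.

We construct a procedure \textsc{Fast}$(i,\tau,w)$ that either fails or returns a multiset $y$ whose boundary is that of the type $\tau$. If there is a thin piece $F$ of type $\tau$ with at most $q^i$ nodes, it does not fail, and for every such $F$
\begin{equation}\label{eq:fast}
w(y)+\epsilon_ic(y)\le w(F)+A_ic(F),\qquad\text{where }6\le A_i=6+O(iW).
\end{equation}
The case $i=d$ proves the lemma.

The procedure returns its best candidate under $w+\epsilon_ic$. The single rules of type $\tau$ are always candidates. This settles~\eqref{eq:fast} when $F$ is a single rule, and in particular when $i=0$. If $i>0$ and $\tau$ has at most one hole, we build one more candidate in two steps. Write $\epsilon'=\epsilon_{i-1}-1/d$.

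\emph{Step 1: a distribution for each type $\tau'$.} Let $m^0=0$. For $t=1,\dots,T$ compute
\[
y^t=\textsc{Fast}\big(i-1,\ \tau',\ w+W\nabla c(m^{t-1})\big),\qquad m^t=m^{t-1}+y^t/T.
\]
Let $y$ be uniform on $y^1,\dots,y^T$, so that its mean is $m=m^T$. The \emph{score} of $\tau'$ is
\[
w(m)+\epsilon'\big(\E\,c(y)+\Gamma c(m)\big),
\]
or $\infty$ if a call fails. Telescoping~\eqref{eq:kappa} gives
\[
\frac{c(m)}\kappa\le\frac1T\sum_t\langle\nabla c(m^{t-1}),y^t\rangle+T^{1-p_0}\,\E\,c(y).
\]
Let $F'$ be a thin piece of type $\tau'$ with at most $q^{i-1}$ nodes. Average~\eqref{eq:fast} over the $T$ calls, and use the last inequality and $m^{t-1}\le m$. This yields
\[
w(m)+\epsilon'\,\E\,c(y)+\frac W\kappa c(m)\le w(F')+A_{i-1}c(F')+W\langle\nabla c(m),F'\rangle.
\]
By Young's inequality, $\langle\nabla c(m),F'\rangle\le c(m)/(2\kappa)+O(1)\,c(F')$. Also $W/(2\kappa)=6\Gamma\ge\epsilon'\Gamma$. So the score of $\tau'$ is at most $w(F')+A_ic(F')$, with $A_i=A_{i-1}+O(W)$.

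\emph{Step 2: assembly.} Consider trees of at most $r$ types, with tops glued to holes that carry the same state, whose overall type is $\tau$. Find one of minimum total score, if there is one of finite score. This is a polynomial-size dynamic program, indexed by the top state, the open hole if any, and the number of types used. The splitting of $F$ into thin pieces is one such tree, and $c$ is superadditive on non-negative vectors. Hence the minimum is at most $w(F)+A_ic(F)$.

Let $\tau_1,\dots,\tau_k$ be the chosen types, and let $u^0=0$. For $j=1,\dots,k$, obtain $u^j$ by adding to $u^{j-1}$ a member of the distribution of $\tau_j$. Choose the member that minimizes
\[
\Psi_j=w(u^j)+\epsilon'(1+2\eta)^{-j}c(u^j).
\]
The minimum is at most the average, so Lemma~\ref{lem:add} shows that $\Psi_j-\Psi_{j-1}$ is at most the score of $\tau_j$, where $\Psi_0=0$. Since $\epsilon'(1+2\eta)^{-k}\ge\epsilon_i$, the candidate $u^k$ satisfies~\eqref{eq:fast}.

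Each call makes $Tn^{O(1)}=n^{O(1)}$ recursive calls, so the running time is $n^{O(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Define $\ell$ and $Q$ with $\xi=2A$. For $p>1$, apply Lemma~\ref{lem:fast} with
\[
w(y)=\ell(y)+\kappa\theta\sum_vf_v^{p-1}g_v,\qquad c(y)=Q(y)+\kappa\theta\|g\|_p^p.
\]
For $p=1$, use $w(y)=\ell(y)+\theta\sum_vg_v$ and $c=Q$. Return $(g,\min(h,b))$, which is a push by Lemma~\ref{lem:rules}. For every small push $Y=(\bar g,\bar h)$, inequalities~\eqref{eq:quad} and~\eqref{eq:kappa} give
\begin{align*}
\val(\min(h,b))-\theta\Delta(g)&\ge-w(y)-c(y)\ge-w(Y)-A\,c(Y)\\
&\ge\frac{\val(\bar h)}{4A}-2\kappa A\theta\sum_v\bar g_v(f_v+\bar g_v)^{p-1}.
\end{align*}
This implies~\eqref{eq:oracle} with $\alpha=4A$ and $\beta=2\kappa A$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hardness}
The following reduction extends the Set Cover construction of~\cite{bloy} from two layers to many. Together with the three results quoted in Section~\ref{sec:previous}, it proves Theorem~\ref{thm:lower}. For part (b), note that a ratio $2^{O(\log^\gamma m)}$ is eventually below $2^{\log^{\gamma'}m}$ for any $\gamma'>\gamma$.

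\begin{thm}
A $\rho(n)$-approximation for integral SBHSP in the $\ell_p$-norm, with $\rho$ non-decreasing, yields an $O(\rho(m^{O(1)})^p)$-approximation for DST on $m$ vertices, by a polynomial-time reduction.
\end{thm}
\begin{proof}
Instances of optimum zero are trivial. For the others, guess the most expensive arc of an optimal tree, delete all more expensive arcs, and scale and round the costs. At the loss of a constant factor, the costs become positive integers bounded by a polynomial in $m$. Let $o$ be the root. We build a DAG as follows.
\begin{itemize}
\item Take vertices $(v,i)$ for $0\le i<m$. For each arc $(u,v)$ of cost $k$ and each $i<m-1$, join $(u,i)$ to $(v,i+1)$ by a new path of $k$ edges. Keep only the vertices reachable from $(o,0)$. Call them \emph{ordinary}, and let $m'$ be their number.
\item For each terminal $t$, add $m'$ \emph{guards}. The children of each guard are the remaining copies $(t,i)$.
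\item Give the only leaf, $(o,0)$, the target 1. Give every other ordinary vertex the sum of the targets of its children. Give every guard that sum minus 1.
\end{itemize}
The DAG has polynomial size, and the targets have polynomially many bits.

A Steiner arborescence of cost $k$ lifts to a tree on $k+1$ ordinary vertices, by placing each vertex in the layer given by its depth. Lower these vertices by 1. Every guard, and every lowered vertex other than the leaf, has a lowered child. So the result is valid, and $\OPT^p\le k+1\le2k$.

Conversely, given a valid integer vector $x$, we find a Steiner tree of cost at most $\|x-a\|_p^p$. If $\|x-a\|_p^p\ge m'$, any Steiner arborescence will do, by the lifting just described. Otherwise every terminal has a guard that keeps its target. Let $U$ be the set of ordinary vertices with $x_v<a_v$. By validity, each such guard has a child in $U$, and so does every vertex of $U$ other than the leaf. Choosing one such child for each of these vertices of $U$ gives a tree that connects $(o,0)$ to a copy of every terminal. Its paths to these copies project to a Steiner subgraph of cost at most $|U|\le\|x-a\|_p^p$.
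\end{proof}

\end{document}
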